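# Learning Hidden Deletion Sets: A Trichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parameterized PAC framework of Brand, Ganian and Simonov, a hidden vertex cover can be learned in fixed-parameter time, while learning a hidden feedback vertex set is W[2]-hard. Their lower bound only applies to learners that must output a vertex set. We ask what happens when any predictor is allowed, and classify the problem for vertex deletion to every minor-closed class.

There are exactly three behaviors. The problem is properly learnable, or it is learnable but hard to learn properly, or it is equivalent to learning juntas. Feedback vertex sets and planarizing sets are of the third kind. A single invariant $\theta$ of the class decides which case holds. The proof rests on an extremal theorem: the largest number of minimal deletion sets of size at most $k$ in an $n$-vertex graph is $\Theta(n^{\min\{\theta,k\}})$. For statistical query learners we obtain an unconditional dichotomy.

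## 1 Introduction

A learning problem can be hard because the labels are hard to predict, or merely because a good predictor is hard to express in the prescribed form. The standard example is 2-term DNF, which is NP-hard to learn *properly* but easy to learn once CNF hypotheses are permitted (Pitt and Valiant 1988).

Brand, Ganian and Simonov (2023) developed a parameterized theory of proper learning and applied it to **Learning $\mathcal H$-Deletion Set**. Here a set $S$ of $k$ vertices is hidden, each sample is a graph $G$, and the label tells whether $G-S$ lies in a fixed class $\mathcal H$. They gave a fixed-parameter learner whenever $\mathcal H$ has finitely many forbidden induced subgraphs. They also showed that this does not extend to forbidden minors, since the problem is W[2]-hard when $\mathcal H$ is the class of forests.

Each graph in their hardness proof consists of one cycle and isolated vertices. On such graphs the hidden concept is a disjunction, so its labels can be predicted in polynomial time. This leaves open whether hidden feedback vertex sets are hard to *predict*, and more generally for which minor-closed classes the requirement of properness is the only obstacle.

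**Contribution.** We associate with every minor-closed class $\mathcal H$ its *switch number* $\theta\in\{0,1,2,\dots,\infty\}$. Informally, it is the largest number of long paths that may all have to be cut before a graph enters $\mathcal H$. Theorem 6.3 shows that Learning $\mathcal H$-Deletion Set is

1. properly learnable in fixed-parameter time if $\theta=0$;
2. W[2]-hard to learn properly, but improperly learnable in fixed-parameter time from polynomially many samples, if $0<\theta<\infty$;
3. W[2]-hard to learn properly, and improperly learnable in fixed-parameter time *if and only if $k$-juntas are*, if $\theta=\infty$.

Every value of $\theta$ occurs. The first case consists exactly of the classes already covered by Brand, Ganian and Simonov, so their algorithm reaches the limit of proper learning for minor-closed classes. The third case contains forests, planar graphs, and graphs of treewidth at most $w$ for each $w\ge1$. Whether juntas can be learned in fixed-parameter time is a long-standing question, which we do not settle. For statistical query learners, however, we prove without assumptions that the problem is tractable exactly when $\theta<\infty$.

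The main difficulty is to show that nothing lies between the second and third cases. Our learner needs graphs to have few minimal deletion sets, whereas our hardness reduction needs many independent long paths. Section 3 proves that one of these conditions always holds.

## 2 Preliminaries

Graphs are finite and simple. We fix a nonempty minor-closed class $\mathcal H$ that does not contain all graphs. It has finitely many excluded minors and can be recognized in polynomial time (Robertson and Seymour 1995, 2004). Let $h$ bound the number of vertices of the excluded minors. All constants and computable functions may depend on $\mathcal H$.

A *deletion set* of $G$ is a set $S\subseteq V(G)$ with $G-S\in\mathcal H$. We write $\mathcal M_k(G)$ for the family of inclusion-minimal deletion sets of size at most $k$. For $n\ge2$, let $\mu(n,k)$ be the maximum of $|\mathcal M_k(G)|$ over graphs with at most $n$ vertices.

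### PAC-Learning

For $S\subseteq[n]$ and a graph $G$ on $[n]$, let $c_S(G)=1$ if $G-S\in\mathcal H$, and $c_S(G)=0$ otherwise. A learner receives $n$, $k\ge1$, $\varepsilon$, $\delta$ and independent samples $(G,c_S(G))$. The set $S$, of size $k$, and the distribution of $G$ are unknown and arbitrary. With probability at least $1-\delta$, the learner must output a hypothesis of error at most $\varepsilon$. A *proper* learner outputs a set of at most $k$ vertices. Otherwise the hypothesis may be any Boolean circuit.

A quantity is *fpt* if it is at most $f(k)\cdot\mathrm{poly}(n,1/\varepsilon,1/\delta)$ for a computable $f$. A problem is *fpt-learnable* if it has a learner with fpt running time. For proper learners this is the class FPT-PAC of Brand, Ganian and Simonov, and also requiring polynomially many samples gives their class FPT-PAC$_{\rm time}$. We use the same terms for *$k$-juntas*, the functions on $\{0,1\}^N$ that depend on at most $k$ coordinates. Here too the distribution is arbitrary.

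A *statistical query* (SQ) learner sees no samples (Kearns 1998). It submits a circuit and a tolerance $\tau$, and is told, up to $\pm\tau$, the probability that the circuit accepts a labeled sample. It is fpt if its running time and $1/\tau$ are.

**Proposition 2.1** (Blum et al. 1994). *Suppose $D$ concepts are pairwise uncorrelated under some distribution. An SQ learner for them with error at most $1/4$ and tolerance at least $D^{-1/3}$ needs $\Omega(D^{1/3})$ queries.*

### Treewidth and Automata

We use the following irrelevant vertex theorem. It combines Lemma 2.1 of Fomin et al. (2020) with their algorithms for large clique minors and large flat walls.

**Proposition 2.2** (Fomin et al. 2020). *For every finite family $\mathcal T$ of graphs there are a computable function $w$ and a deterministic fpt algorithm that, given $G$ and $k$, outputs one of the following:*

- *a tree decomposition of $G$ of width at most $w(k)$;*
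- *a vertex $v$ such that, whenever $|S|\le k$, the graphs $G-S$ and $G-S-v$ contain the same members of $\mathcal T$ as topological minors.*

Membership in $\mathcal H$ is definable in monadic second-order logic (MSO). We need two standard consequences (Courcelle 1990).

- Call two graphs with $z$ numbered terminals *equivalent* if gluing the same graph onto their terminals always puts both results, or neither, in $\mathcal H$. The number of equivalence classes is bounded by a computable function of $z$.
- From an MSO formula $\varphi(X)$ and a width bound, one can compute a deterministic bottom-up automaton that decides $\varphi(X)$ on binary tree decompositions of that width. It reads whether $x\in X$ at the topmost bag containing $x$.

**Definition 2.3.** A *$C$-scheme* on a set $V$ is a rooted tree with leaf set $V$ in which each inner node has a left and a right child. Each leaf $x$ carries two states in $[C]$, one for $x\in X$ and one for $x\notin X$. Each inner node carries a table $[C]^2\to[C]$. Some states are accepting.

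A set $X\subseteq V$ thus induces a state $\sigma_u(X)$ at each node $u$. This state depends only on $X\cap V_u$, where $V_u$ is the set of leaves below $u$. The scheme *accepts* $X$ if the state at the root is accepting.

**Lemma 2.4.** *There are computable functions $w,C$ and a deterministic fpt algorithm that, given $G$ and $k$, outputs:*

1. *an induced subgraph $G'$ of treewidth at most $w(k)$ with $\mathcal M_k(G')=\mathcal M_k(G)$;*
2. *two $C(k)$-schemes on $V(G)$ of depth at most $C(k)\log n$, one accepting the deletion sets of size at most $k$ and one accepting $\mathcal M_k(G)$. In both, $\sigma_u(X)$ determines $\min\{|X\cap V_u|,k+1\}$.*

*Moreover, $\mathcal M_k(G)$ can be listed with fpt delay.*

*Proof.* Excluding finitely many minors amounts to excluding a finite family $\mathcal T$ of topological minors. Delete the vertices returned by Proposition 2.2 until it returns a tree decomposition of the remaining graph $G'$. A set $S$ with $|S|\le k$ is a deletion set of $G$ exactly when $S\cap V(G')$ is one of $G'$. This proves (1).

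Put the removed vertices back as isolated marked vertices. Both families in (2) are MSO-definable in the resulting graph. Make its decomposition binary and of depth $O(\log n)$, with width at most $3w(k)+2$ (Bodlaender and Hagerup 1998). Hang a leaf for each vertex below its topmost bag, and run the automaton together with a counter. To obtain a scheme, split nodes with more than two children, storing tuples of states in the new nodes. Then absorb vertex-free subtrees and nodes with one child into the adjacent tables.

Finally, we can test whether a partial choice of $X$ extends to an accepted set by computing the reachable states bottom-up. Backtracking with this test lists $\mathcal M_k(G)$. ∎

## 3 Switches and Minimal Deletion Sets

**Definition 3.1 (Switch Number).** Let $x_1,y_1,\dots,x_t,y_t$ be distinct vertices of a graph $Q$. Let $Q^\ell$ arise from $Q$ by attaching a pendant path of $\ell$ new vertices to each of them. We call $Q$ with these pairs a *$t$-switch* if

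1. $Q^\ell\in\mathcal H$ for every $\ell$, and
2. $Q+x_iy_i\notin\mathcal H$ for every $i\in[t]$.

The *switch number* $\theta=\theta(\mathcal H)$ is the supremum of all $t$ for which a $t$-switch exists.

A *realization* of a switch is obtained from $Q$ by joining each $x_i$ to $y_i$ by a path $P_i$ with new inner vertices, and adding any number of isolated vertices.

**Observation 3.2.** *In a realization of a $t$-switch with $t\ge1$, a set $S$ disjoint from $V(Q)$ is a deletion set if and only if it meets every $P_i$.*

*Proof.* If $S$ misses $P_i$, the remaining graph has $Q+x_iy_i$ as a minor. Otherwise it consists of $Q$, pendant paths at the marked vertices, and further components that are paths. This is a subgraph of $Q^\ell$ for large $\ell$. ∎

*Remark 3.3.* Forgetting a pair leaves a switch, so $t$-switches exist for all finite $t\le\theta$. One can be found by exhaustive search, because condition (1) need only be tested for $\ell=h$. Indeed, take a model of an excluded minor and a pendant path with more than $h$ new vertices. Either one of these vertices is unused, or two consecutive ones lie in the same branch set. In both cases the path can be shortened without losing the minor.

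*Example.* If $\mathcal H$ is closed under disjoint unions, then $t$ copies of a 1-switch form a $t$-switch, so $\theta\in\{0,\infty\}$. The graph $K_{w+2}-xy$ is a 1-switch for treewidth at most $w$, where $w\ge1$, and $K_5-xy$ is one for planarity. These classes therefore have $\theta=\infty$.

*Example.* For $p\ge3$, let $\mathcal H_p$ consist of the graphs whose components are paths and cycles, except that one may be a subdivided star with at most $p$ leaves. This class is minor-closed, and $\theta(\mathcal H_p)=\lfloor p/2\rfloor$. For the lower bound, pair up leaves of $K_{1,p}$.

For the upper bound, take a $t$-switch and let $x_i',y_i'$ be the new leaves of $Q^1$. Then $Q^1\in\mathcal H_p$ and $Q^1+x_i'y_i'\notin\mathcal H_p$. An edge between two leaves can only take a graph out of $\mathcal H_p$ if both belong to the subdivided star. Hence $2t\le p$.

### From Many Solutions to Bouquets

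By Observation 3.2, a $t$-switch yields graphs with $\Omega(n^t)$ minimal deletion sets. The rest of this section shows that nothing else does. We first find independent choices among the solutions.

**Definition 3.4.** A *$(t,m)$-bouquet* in a set family $\mathcal S$ consists of a core $A_0$ and nonempty sets $A_{i,j}$ for $i\in[t]$ and $j\in[m]$, all pairwise disjoint, such that
$$A_0\cup A_{1,j_1}\cup\dots\cup A_{t,j_t}\in\mathcal S\quad\text{for all }j_1,\dots,j_t\in[m].$$

**Lemma 3.5.** *Let $m\ge2$. If $\mathcal M_k(G)$ has no $(d+1,m)$-bouquet, then $|\mathcal M_k(G)|\le f(k,m)\,n^d(\log n)^{2k}$ for a computable $f$.*

*Proof.* Take the scheme for $\mathcal M_k(G)$ from Lemma 2.4, with $C$ states and depth $D$. Put $a=\max\{k!\,m^k,\ C^2(D+1)\}$.

A *cell* at a node $v$ is a nonempty family $\mathcal A=\{X\subseteq V_v:\sigma_v(X)=s\}$ whose members have size at most $k$. They then all have the same size $j$. Let $\dim\mathcal A$ be the largest $t$ such that $\mathcal A$ has a $(t,m)$-bouquet. We show by induction on $j\ge1$ that
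$$|\mathcal A|\le a^{2j-1}|V_v|^{\dim\mathcal A}.$$

Let $e=\dim\mathcal A$. If $e=0$, then $\mathcal A$ has no sunflower with $m$ petals, so $|\mathcal A|\le k!\,m^k$ by the sunflower lemma. If $e\ge1$ and $j=1$, the bound is immediate.

Now let $e\ge1$ and $j\ge2$. Assign each $X\in\mathcal A$ to the lowest node $u$ with $X\subseteq V_u$. The children of $u$ split $X$ into two nonempty parts, lying in cells $\mathcal A'$ and $\mathcal A''$. Any union of a member of $\mathcal A'$ and a member of $\mathcal A''$ has the same state at $v$ as $X$, and so lies in $\mathcal A$. Bouquets in the two cells therefore combine, giving $\dim\mathcal A'+\dim\mathcal A''\le e$.

By induction, at most $C^2a^{2j-2}|V_u|^e$ sets are assigned to $u$. Nodes of equal depth have disjoint leaf sets and $e\ge1$, so $\sum_u|V_u|^e\le(D+1)|V_v|^e$. This completes the induction.

The family $\mathcal M_k(G)$ is a union of at most $C$ cells at the root, each of dimension at most $d$. Its size is thus at most $Ca^{2k}n^d$. ∎

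### From Bouquets to Switches

A bouquet need not involve any path of degree-two vertices, and its sets may be entangled with each other. To extract a switch, we first arrange them along a narrow strip.

A *separation* of $G$ is a pair $(X,Y)$ with $X\cup Y=V(G)$ and no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$.

**Definition 3.6.** Let $A_1,\dots,A_m\subseteq V(G)$ be pairwise disjoint. A *chain* of length $r$ consists of separations $(X_s,Y_s)$ for $0\le s\le r$ and distinct indices $j_1,\dots,j_r$ such that, for all $s\in[r]$,
$$X_{s-1}\subseteq X_s,\qquad Y_{s-1}\supseteq Y_s,\qquad A_{j_s}\cap(X_{s-1}\cup Y_s)=\emptyset.$$
Put $Z_s=X_s\cap Y_s$. The *order* of the chain is $\max_s|Z_s|$, and its $s$-th *step* is $G[Y_{s-1}\cap X_s]$. The chain is *linked* if all $Z_s$ have the same size $z$ and each step contains $z$ disjoint $Z_{s-1}$–$Z_s$ paths.

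A chain can be reversed. It can also be restricted to any subset of its indices by dropping separations.

**Lemma 3.7.** *There are computable functions $b(w,k)$ and $m(w,k,r)$ such that any $m$ pairwise disjoint sets of size at most $k$ in a graph of treewidth at most $w$ have a linked chain of length $r$ and order at most $b$.*

*Proof.* We first ignore linkedness and use induction on $k$. If $r$ of the sets are empty, repeat the separation $(\emptyset,V(G))$. This covers $k=0$. Otherwise discard the empty sets.

Take a tree decomposition of width at most $w$ whose tree $T$ has maximum degree at most three. Let $T_j$ be the smallest subtree containing all nodes whose bags meet $A_j$. Among any $M$ subtrees of a tree, at least $\sqrt M$ share a node or at least $\sqrt M$ are pairwise disjoint.

*Many $T_j$ share a node $u$.* Let $\beta$ be the bag of $u$, and discard the at most $w+1$ sets that meet it. The components of $T-u$ partition $V(G)\setminus\beta$ into possibly empty parts $W_1,W_2,W_3$ with no edges between them. Each remaining $A_j$ meets at least two parts, so $|A_j\cap W_p|\le k-1$ for every $p$.

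Apply induction to the sets $A_j\cap W_p$ in $G[W_p]$ for $p=1,2,3$ in turn, each time using only the surviving indices. By the Erdős–Szekeres theorem, we can restrict and possibly reverse the three chains $(X^p_s,Y^p_s)$ so that they list the same $r$ indices in the same order. Then
$$\Bigl(\beta\cup\bigcup_pX_s^p,\ \ \beta\cup\bigcup_pY_s^p\Bigr)$$
is a chain of order at most $3b(w,k-1)+w+1$.

*Many $T_j$, say $M'$, are pairwise disjoint.* Root $T$ at a leaf and mark the top node of each of these subtrees. Walk from the root to a leaf, always entering a child whose subtree has the most marks. Call this path $P$. One plus the number of marks in the current subtree drops by a factor of at most two in each move. Hence at least $\log_2M'$ nodes of $P$ are the nearest node of $P$ to some mark. Choose one such mark for each of these nodes.

Project the corresponding subtrees to $P$ by taking nearest nodes. A subtree $T_j$ whose mark is off $P$ projects to a single node. One whose mark is on $P$ projects to $T_j\cap P$. Within either kind the projections are disjoint subpaths, and we keep the more numerous kind. An edge of $P$ between two consecutive projections gives a separation of order at most $w+1$. Together with $(\emptyset,V(G))$ and $(V(G),\emptyset)$, these separations form the chain.

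It remains to turn a sufficiently long chain of order at most $b$ into a linked one. We use induction on $b$. Call a step *bad* if it has no $b$ disjoint $Z_{s-1}$–$Z_s$ paths. If $r$ consecutive steps are not bad, we are done, and this always happens for $b=0$.

Otherwise there are many bad steps. By Menger's theorem, a bad step has a separation $(X',Y')$ of order less than $b$ with $Z_{s-1}\subseteq X'$ and $Z_s\subseteq Y'$. It extends to the separation $(X_{s-1}\cup X',\,Y'\cup Y_s)$ of $G$, which has the same order. Take these separations from every second bad step. An entire old step lies between any two of them, so they form a long chain of order at most $b-1$. ∎

The next lemma is the core of the paper. Its proof shows that, inside a sufficiently homogeneous strip, membership in $\mathcal H$ depends only on how many disjoint paths cross each component of the strip.

**Lemma 3.8.** *There is a computable function $m(w,k,t)$ such that the following holds for $t\ge1$. If $G$ has treewidth at most $w$ and $\mathcal M_k(G)$ has a $(t,m)$-bouquet, then $\theta\ge t$.*

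*Proof.* Delete the core from $G$. Every set $A_{1,j_1}\cup\dots\cup A_{t,j_t}$ is now a minimal deletion set. Apply Lemma 3.7 to the sets $A_j=\bigcup_iA_{i,j}$, which have size at most $k$. We obtain a very long linked chain of order $z\le b$, where we may assume $b\ge1$. The paths in its steps join into $z$ disjoint paths, the *strands*. We number the strands, and thereby the vertices of each $Z_s$.

A *segment* is a graph with a left and a right list of terminals. Neither list has repetitions, but a vertex may occur in both. The product $MM'$ identifies the right terminals of $M$ with the left terminals of a disjoint copy of $M'$, merging parallel edges. For $s<s'$, we view $G[Y_s\cap X_{s'}]$ as a segment with terminals $Z_s$ and $Z_{s'}$. Its *pattern* records

- which strands consist of a single vertex in it, and
- which of the other strands lie in a common component after those vertices are deleted.

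By the pigeonhole principle and Ramsey's theorem, we can pass to a subchain of length $r=t(2b+1)$ in which all $G[X_s]$ are equivalent, all $G[Y_s]$ are equivalent, and the steps $B_1,\dots,B_r$ have the same pattern. Write
$$G=L\,B_1\cdots B_r\,R,\qquad L=G[X_0],\quad R=G[Y_r].$$
Let $U$ be the set of vertices of the single-vertex strands. Let $\mathcal K$ be the partition of the other strands given by the pattern.

Call a nonempty product of steps, in any order and with repetitions, *full*. Call it *long* if it has at least $2b$ factors. Since $L$ is equivalent to $G[X_{s-1}]$, the graph $LB_s$ is equivalent to $G[X_s]$, and hence to $L$. By induction and symmetry,
$$LE\text{ is equivalent to }L\text{, and }ER\text{ to }R\text{, for every full }E.\tag{3.1}$$

A *piece* is obtained from a full segment by deleting edges and non-terminal vertices. For a piece $M$, no component of $M-U$ contains terminals from two classes of $\mathcal K$. For $K\in\mathcal K$, let $q_K(M)$ be the maximum number of disjoint paths in $M-U$ from the left to the right terminals of class $K$. We always take such paths to meet the terminals only at their ends. The *profile* of $M$ is $q(M)=(q_K(M))_{K\in\mathcal K}$, and profiles are compared coordinatewise.

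**Claim 3.9.** *Let $E$ be long, let $K\in\mathcal K$, and let $I,J\subseteq K$ have equal size. Then $E-U$ contains $|I|$ disjoint paths from the left terminals $I$ to the right terminals $J$.*

*Proof.* Let $W$ be a set of fewer than $|I|$ vertices of $E-U$. It misses a strand in $I$ and a strand in $J$. A vertex outside $U$ lies in at most two factors, so $W$ also misses an entire factor. That factor connects the two strands while avoiding $U$. Thus $W$ does not separate $I$ from $J$, and Menger's theorem applies. ∎

**Claim 3.10.** *If $M,M'$ are pieces with $q(M)\le q(M')$ and $LM'R\in\mathcal H$, then $LMR\in\mathcal H$.*

*Proof.* For each $K$, choose $q_K(M)$ disjoint paths across $M-U$ and a separator of the same size between the left and right terminals of class $K$. Let $W$ be the union of these separators and $U$. It separates all left terminals of $M$ from all right terminals. We can therefore write $M=M_1M_2$, with the two factors glued along $W$. Each chosen path meets $W$ exactly once, and splits there into a path in $M_1$ and a path in $M_2$.

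Take a long $E$ and consider the segment
$$T=M_2\,E\,M'\,E\,M_1,$$
whose terminal lists are both copies of $W$. For each $K$, take the $q_K(M)$ paths in $M_2$, the $q_K(M)$ paths in $M_1$, and $q_K(M)$ disjoint paths of class $K$ across $M'-U$. Claim 3.9 joins them through the two copies of $E$. Together with the vertices of $U$, this gives $|W|$ disjoint paths across $T$.

These paths induce a permutation of $W$. Hence some power $T^\rho$, with $\rho\ge1$, has disjoint paths joining each left terminal to its own copy on the right. Contracting them shows that $LMR=LM_1M_2R$ is a minor of
$$L\,M_1T^\rho M_2\,R=L\,(MEM'E)^\rho M\,R.$$
Keep one occurrence of $M'$, and replace every other occurrence of $M$ or $M'$ by the full segment it came from. This gives a supergraph $LE'M'E''R$ with $E'$ and $E''$ full. By (3.1) it lies in $\mathcal H$, and therefore so does $LMR$. ∎

Every integer vector $q$ with $0\le q_K\le|K|$ is the profile of a piece $P_q$. To obtain it, keep only the strands of $B_1$ and delete one edge from each of $|K|-q_K$ strands in each class $K$. Call $q$ *good* if $LP_qR\in\mathcal H$. By Claim 3.10, the good vectors are closed downwards, and a piece $M$ satisfies $LMR\in\mathcal H$ exactly when $q(M)$ is good.

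We now use the bouquet. For $i\in[t]$, let $s=i(2b+1)$ and define the piece $N_i=B_s-A_{i,j_s}$. For $I\subseteq[t]$, let $M_I$ be $B_1\cdots B_r$ with the corresponding step replaced by $N_i$ for every $i\in I$. The $t$ deleted sets together form a minimal deletion set, so
$$q(M_I)\text{ is good if and only if }I=[t].\tag{3.2}$$
A separator across $N_i$ is also one across $M_I$ when $i\in I$, so $q(M_I)\le q(N_i)$. Each $N_i$ is preceded in $M_{[t]}$ by a long segment, so Claim 3.9 gives
$$q_K(M_{[t]})=\min_{i\in[t]}q_K(N_i)\quad\text{for every }K.$$

Let $q^*$ be a maximal good vector with $q^*\ge q(M_{[t]})$. For each $K$ with $q^*_K<|K|$, choose an $i$ with $q_K(N_i)\le q^*_K$. Let $I$ be the set of chosen indices. Then $q(M_I)\le q^*$, so $I=[t]$ by (3.2). Hence at least $t$ classes satisfy $q_K^*<|K|$, and at least $t$ edges were deleted from the strands to form $P_{q^*}$.

We claim that $Q=LP_{q^*}R$, with the ends of these edges as its pairs, is a switch. The ends are distinct because the strands are disjoint. Restoring one edge increases the profile, so by maximality it yields a graph outside $\mathcal H$.

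For the other condition, take the strands in a product of $2\ell+1$ copies of $B_1$, and delete the same edges in the middle copy. This piece $P'$ has profile $q^*$, so $LP'R\in\mathcal H$. Each strand outside $U$ has an edge in every copy, so $Q^\ell$ is a minor of $LP'R$. ∎

**Theorem 3.11.** *Let $d=\min\{\theta,k\}$. For every fixed $k$ we have $\mu(n,k)=\Theta(n^d)$. Moreover, $\mu(n,k)\le f(k)\,n^{d+1}$ for a computable $f$.*

*Proof.* The lower bound is trivial for $d=0$. For $d\ge1$, realize a $d$-switch with paths of length $\Omega(n)$. By Observation 3.2, every choice of one inner vertex per path is a minimal deletion set.

For the upper bound, Lemma 2.4 lets us assume treewidth at most $w(k)$. There is then no $(d+1,m)$-bouquet for a computable $m=m(k)$. This is trivial if $d=k$, and follows from Lemma 3.8 if $d=\theta$. Lemma 3.5 gives
$$\mu(n,k)\le f'(k)\,n^d(\log n)^{2k}\le f(k)\,n^{d+1}.$$

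To remove the logarithms for fixed $k$, we use Claim 1.2 of Gallot, Lhote and Nguyễn (2026). It states that the maximum number of results of an MSO set query on ranked trees with at most $n$ nodes is either $2^{\Theta(n)}$ or $\Theta(n^e)$ for an integer $e$. Apply it to the query defining $\mathcal M_k$ on the usual linear-size tree encodings of graphs of treewidth at most $w(k)$. The two bounds above force $e=d$. ∎

**Corollary 3.12.** *We have $\theta=0$ if and only if $\mathcal H$ has finitely many minimal forbidden induced subgraphs.*

*Proof.* By Theorem 3.11, $\theta=0$ exactly when $\mu(n,1)$ is bounded. A minimal forbidden induced subgraph on $n$ vertices has $n$ minimal deletion sets of size one. Conversely, if all such subgraphs have at most $c$ vertices, a graph outside $\mathcal H$ has at most $c$ deletion sets of size one. ∎

## 4 Previous Work on Learning and Counting Deletion Sets

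Before applying the switch number to learning, we place our results and tools in context.

The closest work is that of Brand, Ganian and Simonov (2023). The first case of our trichotomy uses their algorithm, and Lemma 5.2 extends their reduction for forests. Ganian, Khazaliya and Simonov (2023) treated many further graph problems through consistency checking, again for proper learners. Van Bergerem, Grohe and Runde (2023) studied learning MSO-definable concepts. In their setting one graph is fixed and the samples are tuples of its vertices.

Juntas were studied by, among others, Mossel, O'Donnell and Servedio (2004) and, in parameterized terms, Arvind, Köbler and Lindner (2009). Applebaum, Barak and Wigderson (2010) and Vardi (2026) give cryptographic lower bounds for juntas whose size grows with $N$. Our reductions are prediction-preserving in the sense of Pitt and Warmuth (1990). One uses the familiar CNF of a junta, and the other the standard way of composing automaton runs at lowest common ancestors. Our learner treats the target as a disjunction over a large feature space with few active features, as in Blum (1992). It locates frequent features by a search in the style of Kushilevitz and Mansour (1993).

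On the combinatorial side, Guo et al. (2006) represent all small minimal feedback vertex sets by boundedly many products of vertex sets. Bojańczyk (2023), for strings, and Gallot, Lhote and Nguyễn (2026), for trees, show that a polynomially growing MSO query has an integer degree. Their results do not say what that degree is for deletion sets, or when it stays bounded as $k$ grows. Theorem 3.11 answers both questions. Pumping along linked decompositions and rerouting between strands are established techniques (Lagergren 1998; Böhme et al. 2009; Fröhlich et al. 2014). We are not aware of an earlier form of Lemma 3.8.

## 5 Learning with a Finite Switch Number

The concept $c_S$ is the disjunction of the $2^k$ conditions "$X\in\mathcal M_k(G)$" for $X\subseteq S$. There are about $n^k$ candidates for $X$, but if $\theta$ is finite, few of them are active in any one sample.

**Lemma 5.1.** *If $\theta<\infty$, then Learning $\mathcal H$-Deletion Set has an fpt SQ learner. It is also fpt-learnable from polynomially many samples.*

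*Proof.* By Theorem 3.11, $|\mathcal M_k(G)|\le\bar\mu:=f(k)n^{\theta+1}$. Lemma 2.4 therefore lists this family in fpt time. For $|X|\le k$, we can thus query
$$p(X)=\Pr[\,X\text{ is contained in a member of }\mathcal M_k(G)\,].$$
The function $p$ does not increase as $X$ grows, and $\sum_Xp(X)\le2^k\bar\mu$.

Let $\eta=\varepsilon/2^{k+1}$, and start a list with the empty set. For each listed $X$ with $|X|<k$ and each $v\notin X$, estimate $p(X\cup\{v\})$ with tolerance $\eta/4$. Add this set to the list if the estimate is at least $3\eta/4$.

Every $X$ with $p(X)\ge\eta$ gets listed. Every nonempty listed set has $p(X)\ge\eta/2$, so the list has at most $\Lambda=1+2^{k+1}\bar\mu/\eta$ members.

Next let $\tau=\varepsilon/(4\Lambda)$. For each listed $X$, estimate $\Pr[c_X(G)=1,\ c_S(G)=0]$ with tolerance $\tau$. Keep $X$ if the estimate is at most $\tau$. Output the disjunction of the concepts $c_X$ over all kept sets.

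False positives have probability at most $2\tau\Lambda=\varepsilon/2$. Every listed subset $X$ of $S$ is kept, since $c_X\le c_S$. So if $G$ is a false negative, $S$ contains an unlisted member of $\mathcal M_k(G)$. This has probability at most $2^k\eta=\varepsilon/2$.

Answering the queries by sampling takes $g(k)\cdot\mathrm{poly}(n,1/\varepsilon,1/\delta)$ samples for a computable $g$. This is polynomial when $g(k)\le n$. Otherwise, draw $\lceil(k\ln n+\ln(1/\delta))/\varepsilon\rceil$ samples and find a consistent set among the at most $g(k)^k$ candidates. By the union bound, it has error at most $\varepsilon$ with probability at least $1-\delta$. ∎

For proper learning, a single switch is already an obstacle.

**Lemma 5.2.** *If $\theta\ge1$ and Learning $\mathcal H$-Deletion Set is properly fpt-learnable, then every problem in W[2] has a randomized fixed-parameter algorithm.*

*Proof.* Consider an instance of the W[2]-complete problem Hitting Set, with family $\mathcal F$, universe $\Omega$ and budget $k\le|\Omega|$. Fix a 1-switch $Q$. Our vertex set consists of $\Omega$ and $k+1$ copies of $V(Q)$. For each $F\in\mathcal F$ and each copy, form a realization on that copy whose path has inner vertex set $F$. All other vertices are isolated. Label all these graphs with 1.

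By Observation 3.2, a hitting set of size $k$ is consistent with the labels. Conversely, a consistent set of size at most $k$ avoids one copy of $V(Q)$, and therefore meets every $F$.

Run the learner on the uniform distribution over these samples, with $\delta=1/3$ and $\varepsilon=1/(1+(k+1)|\mathcal F|)$. Stop it at its time bound, and accept if its output is consistent. We never accept a no-instance, and we accept a yes-instance with probability at least $2/3$. ∎

## 6 Deletion Sets and Juntas

We first show that juntas are an upper bound for every minor-closed class. The reason is that the label of a graph is determined by a bounded amount of information about each *triple* of hidden vertices.

**Lemma 6.1.** *There are a computable function $a$ and a deterministic fpt algorithm mapping each graph $G$ on $[n]$ to a string $\phi_k(G)$ of $a(k)n^3$ bits, with the following property. For every $S$ of size $k$, there is an $a(k)k^3$-junta $g_S$ such that $c_S(G)=g_S(\phi_k(G))$ for all $G$.*

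*Proof.* Compute the scheme from Lemma 2.4 for the deletion sets of size at most $k$. For a node $u$ and an ancestor $u'$, possibly $u$ itself, define $\pi_{u,u'}:[C]\to[C]$ by placing a state at $u$ and evaluating upwards, with all leaves outside $V_u$ absent from the input.

For $(x,y,z)\in[n]^3$, let $u$ be the lowest common ancestor of $x$ and $y$. The *color* of the triple records:

1. whether $z\in V_u$ and, if so and $u$ is an inner node, below which child $z$ lies;
2. the table at $u$, or the state $\sigma_u(\{x\})$ if $x=y$;
3. if $z\notin V_u$, the map $\pi_{u,u'}$ for the highest ancestor $u'$ of $u$ with $z\notin V_{u'}$;
4. the set of states that $\pi_{u,\mathrm{root}}$ sends to accepting states.

A color fits into $a(k)$ bits. Let $\phi_k(G)$ list the colors of all triples. It suffices to compute $c_S(G)$ from the colors on $S^3$, with no other access to $G$.

The lowest common ancestors of pairs from $S$ form a binary tree with leaf set $S$. Item 1 determines this tree, including its left–right order. We evaluate it bottom-up, starting with the leaf states from item 2.

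Suppose $u$ is a child of $u^*$ in this tree, and choose $z\in S$ below the other child. Item 3 turns the state at $u$ into the state that enters $u^*$ from that side, since no other element of $S$ joins in between. Item 2 then gives the state at $u^*$. At the topmost node, item 4 gives $c_S(G)$. ∎

In the other direction, each path of a switch can serve as a clause.

**Lemma 6.2.** *Suppose $Q$ is a $2^k$-switch and $N\ge k$. There is a map $z\mapsto G_z$ from $\{0,1\}^N$ to graphs on $|V(Q)|+2^k(2N+1)$ vertices, computable in time polynomial in this number, with the following property. For every $k$-junta $g$, there is a set $S$ of size $k2^k$ such that $g(z)=c_S(G_z)$ for all $z$.*

*Proof.* Index the pairs of $Q$ by $\beta\in\{0,1\}^k$. For each $\beta$, introduce the vertices
$$V_\beta=\{v_\beta\}\cup\{v_{\beta,i,e}:i\in[N],\ e\in\{0,1\}\}.$$
Let $G_z$ be the realization in which $P_\beta$ has inner vertices $v_\beta,v_{\beta,1,z_1},\dots,v_{\beta,N,z_N}$. All other new vertices are isolated.

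Write $g(z)=\gamma(z_{i_1},\dots,z_{i_k})$ with distinct indices. The set $S$ takes $k$ vertices from each $V_\beta$:

- if $\gamma(\beta)=0$, the vertices $v_{\beta,i_p,1-\beta_p}$ for $p\in[k]$;
- if $\gamma(\beta)=1$, the vertex $v_\beta$ and any $k-1$ others.

Then $S$ misses $P_\beta$ exactly when $\gamma(\beta)=0$ and $(z_{i_1},\dots,z_{i_k})=\beta$. So $S$ meets all paths exactly when $g(z)=1$, and Observation 3.2 applies. ∎

**Theorem 6.3.** *For every minor-closed class $\mathcal H$, Learning $\mathcal H$-Deletion Set behaves as follows.*

1. *If $\theta=0$, it is properly fpt-learnable from polynomially many samples.*
2. *If $0<\theta<\infty$, it is fpt-learnable from polynomially many samples.*
3. *If $\theta=\infty$, it is fpt-learnable if and only if $k$-juntas are.*

*In cases 2 and 3 it is not properly fpt-learnable, unless every problem in W[2] has a randomized fixed-parameter algorithm.*

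*Proof.* Brand, Ganian and Simonov (2023) place the problem in FPT-PAC$_{\rm time}$ for every class with finitely many forbidden induced subgraphs. With Corollary 3.12, this gives case 1. Case 2 is Lemma 5.1, and the final statement is Lemma 5.2.

For case 3, first suppose that juntas are fpt-learnable. Apply $\phi_k$ to each sample, run the junta learner, and compose its hypothesis with a circuit for $\phi_k$. This takes fpt time, and by Lemma 6.1 the error is unchanged. Conversely, given a learner for deletion sets, find a $2^k$-switch by Remark 3.3 and use the map of Lemma 6.2 in the same way. ∎

The examples in Section 3 now give the following.

**Corollary 6.4.** *If $\mathcal H$ is closed under disjoint unions, only cases 1 and 3 occur. In particular, either all of the following are fpt-learnable or none is: juntas, feedback vertex sets, planarizing sets, and deletion sets to treewidth at most $w$ for any fixed $w\ge1$.*

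*Remark 6.5.* A class in case 3 that is closed under disjoint unions has $t$-switches with $O(t)$ vertices. Lemma 6.2 is then a polynomial reduction from $\lfloor\log N\rfloor$-juntas. Vardi (2026) shows that these are not learnable in polynomial time if, for some $\beta\in(1/2,1)$, LWE in dimension $d$ has no $2^{O(d^\beta)}$-time distinguisher. Under this assumption, no learner for feedback vertex sets runs in time polynomial in both $n$ and $k$.

For statistical queries, no assumption is needed.

**Theorem 6.6.** *Learning $\mathcal H$-Deletion Set has an fpt SQ learner if and only if $\theta<\infty$.*

*Proof.* One direction is Lemma 5.1. Now let $\theta=\infty$, and suppose a learner for $\varepsilon=\delta=1/4$ has running time and inverse tolerance at most $f(k)n^c$, with $c$ an integer.

Apply Lemma 6.2 to the parities of $3c+1$ out of $N$ variables. A statistical query about $(G_z,g(z))$ is one about $(z,g(z))$. We therefore learn these parities with $O(N^c)$ queries of tolerance $\Omega(N^{-c})$. There are $D=\Theta(N^{3c+1})$ of them, and they are pairwise uncorrelated under the uniform distribution. For large $N$, this contradicts Proposition 2.1. ∎

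## 7 Conclusion

For minor-closed classes, the learnability of a hidden deletion set is governed by the number of minimal deletion sets a single graph can have. A bound $f(k)$ gives a proper learner, and a bound $f(k)n^{O(1)}$ gives an improper one. If neither holds, the problem is equivalent to learning juntas. In particular, dropping properness makes hidden feedback vertex sets learnable only if it does the same for juntas.

Our functions of $k$ are computable but very large, and we have not tried to optimize them. Two further questions remain. Can one decide from the excluded minors whether $\theta$ is finite? And does the trichotomy extend to finitely many excluded topological minors? Lemma 6.1 holds unchanged for such classes, but the proof of Claim 3.10 relies on contractions.
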